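# A quasi-Newton-type method with the rate of the best preconditioner for constrained strongly monotone equations, and the cost of attaining that rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A derivative-free quasi-Newton-type method is presented for constrained systems of $n$ equations whose mapping is strongly monotone and Lipschitz continuous. Let $\kappa$ be the condition number of the mapping in any inner product, however favourable. The method is given neither the inner product nor $\kappa$, yet it reduces the error in the corresponding norm by a factor $\varepsilon$ within $O(\kappa\log(1/\varepsilon)+\kappa n\log(2\kappa))$ evaluations. This bound does not depend on the conditioning in the given coordinates, and it needs no differentiability or symmetry. An unknown linear part may also be subtracted from the mapping when $\kappa$ is computed, and its size then enters only through a logarithm. Lower bounds are proved for deterministic methods when $\kappa$ and $n/\kappa^2$ are large. The first term is optimal, and every method that attains it up to a constant factor needs an additive term of order $\kappa n$.

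## 1 Introduction

This paper concerns the constrained system
$$F(\bar x)=0,\qquad \bar x\in\mathcal B\subseteq\mathbb R^n,\tag{1}$$
where $\mathcal B$ is nonempty, closed and convex, and the monotone mapping $F:\mathbb R^n\to\mathbb R^n$ is available only through its values. We also treat the variational inequality
$$0\in F(\bar x)+N_{\mathcal B}(\bar x),\tag{2}$$
where $N_{\mathcal B}$ is the normal cone. Every solution of (1) solves (2).

Many derivative-free methods for (1) combine the projection step of Solodov and Svaiter [1] with a quasi-Newton (QN) direction. Zhou and Li [2] used the BFGS update, while Awwal et al. [3] and Ullah et al. [4] used scaled memoryless DFP updates. Ahmed et al. [5], following Andrei [6], selected two scaling parameters by minimizing the measure function $\operatorname{tr}Q-\ln\det Q$ of Byrd and Nocedal [7]. They obtained global convergence without a Lipschitz condition. The purpose of such scaling is to overcome ill-conditioning, but these convergence theorems do not show that it is overcome. We ask how much ill-conditioning an update can remove, and at what cost.

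For a symmetric positive definite matrix $P$, write $\|s\|_P=(s^TPs)^{1/2}$. Let $A$ be any $n\times n$ matrix and let $\kappa\ge1$. We call $(P,A,\kappa)$ *admissible* for $F$ if every secant pair $s=x-x'$, $y=F(x)-F(x')$ satisfies
$$s^Ty\ge\|s\|_P^2,\qquad \|y-As\|_{P^{-1}}\le\kappa\|s\|_P.\tag{3}$$
In that case
$$\|y\|_{P^{-1}}\le\Gamma\|s\|_P,\qquad\text{where }\Gamma=\kappa+\|P^{-1/2}AP^{-1/2}\|.\tag{4}$$

For $A=0$, the number $\kappa=\Gamma$ bounds the condition number of $F$ after preconditioning by $P$. Its best value is unchanged when $F(x)$ is replaced by $X^TF(Xx)$ with $X$ nonsingular. Allowing $A\ne0$ also discounts the linear part of $F$. For example, let $F(x)=Ax+\phi(x)$, where $A+A^T\succeq2\mu I\succ0$ and $\phi$ is monotone and $L$-Lipschitz. Then one may take $\kappa=\max\{1,L/\mu\}$, however large $A$ is.

When $A=0$ and $P$ is known, the extragradient method needs $O(\kappa\log(1/\varepsilon))$ evaluations [8], which is optimal in high dimension [9]. For monotone equations, the closest earlier work is that of Jiang and Mokhtari [10]. Their QN method has the linear rate of the unpreconditioned extragradient method, and a superlinear rate when the Jacobian is Lipschitz continuous. The explicit rates for Broyden's method in [11] are local and also require a smooth Jacobian.

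More is known for minimization. Kunstner et al. [12] compete with the best diagonal preconditioner up to a factor of order $\sqrt n$. Gao et al. [13] match optimally preconditioned gradient descent asymptotically. The global BFGS bounds of [14] transfer to any metric by affine invariance. These analyses measure progress by the objective function, which a nonsymmetric system does not have. Cutting-plane methods [15] are insensitive to conditioning, but their guarantees require at least order $n$ evaluations for each digit of accuracy.

The contributions of this paper are as follows:

- A parameter-free method that solves (1) to relative accuracy $\varepsilon$ in the norm $\|\cdot\|_P$ within $O(\kappa\log(1/\varepsilon)+\kappa n\log(2\Gamma))$ evaluations, for all admissible triples simultaneously. A corresponding residual bound holds for (2) (Theorem 3.4).
- A proof that, for large $\kappa$ and $n\ge\kappa^2$, the first term is optimal among deterministic methods as $\varepsilon\to0$ (Theorem 4.4).
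- A proof that, for large $\kappa$ and $n/\kappa^2$, a deterministic method with this rate needs an additive term of order $\kappa n$ (Corollary 4.5). This is the cost of $\kappa$ finite-difference Jacobians, although a single one determines an affine mapping.

The method is derived in Section 2 and analyzed in Section 3. Section 4 contains the lower bounds, and Section 5 concludes. Exact arithmetic is assumed throughout.

## 2 An adaptive QN-type method

The method stores a symmetric positive definite matrix $H$, its inverse $B$, and a matrix $J$ that models the linear part of $F$. Fix an admissible triple, which is used only in the analysis, and set
$$W=\kappa P+\kappa^{-1}(J-A)^TP^{-1}(J-A),\qquad \tau=\operatorname{tr}(HW).\tag{5}$$

**Remark 2.1** *In [5] the trace and the determinant compare the update with the identity. Here $\tau$ and $\det(HP)$ compare it with the unknown pair $(P,A)$. The method cannot compute these quantities, but it can recognize steps that improve them. Playing a trace against a determinant goes back to Powell [16] and to [7].*

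We first construct the initial matrices from a point $x_0\in\mathcal B$. For $i=1,\dots,n$, choose $s_i\neq0$ orthogonal to $y_1,\dots,y_{i-1}$, compute $y_i=F(x_0+s_i)-F(x_0)$, and then divide both vectors by $(s_i^Ty_i)^{1/2}$. Let $S$ and $Y$ have these columns. The matrix $S^TY$ is triangular with unit diagonal, so we may define
$$G=SS^T,\qquad J_0=YS^{-1}.\tag{6}$$

**Lemma 2.2** *We have $\det(GP)\ge\Gamma^{-2n}$, and the eigenvalues of $GP$ lie in $[\Gamma^{-2n}/3,\ n]$. If $H=G/K$ with $K>0$ and $J=J_0$, then $\tau\le2\kappa n/K$.*

**Proof.** By (3), (4) and the normalization,
$$\|s_i\|_P\le1,\qquad \|y_i\|_{P^{-1}}\le\Gamma,\qquad \|(J_0-A)s_i\|_{P^{-1}}\le\kappa.$$
This gives the bound on $\tau$ and shows that $\operatorname{tr}(GP)\le n$. Since $\det S\det Y=1$, Hadamard's inequality gives
$$\det(GP)=\det(P^{-1/2}Y)^{-2}\ge\Gamma^{-2n}.$$
For $n>1$, the product of any $n-1$ eigenvalues is at most $(n/(n-1))^{n-1}<3$. The eigenvalue bounds follow, and they are immediate for $n=1$. ■

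Now let $(s,y)$ be a secant pair with $s\ne0$, and put $v=y-Js$ and $\hat s=s/\|s\|_B$. We use two updates. The *contraction* is
$$H_+=H-\tfrac14(\hat s\hat s^T+\hat u\hat u^T),\qquad J_+=J,\qquad\text{where }\hat u=Hv/\|v\|_H.\tag{7}$$
The *expansion* is
$$H_+=H+\hat s\hat s^T,\qquad J_+=J+\frac{v\,s^TB}{s^TBs}.\tag{8}$$
The changes in $H$ are akin to Shor's space dilations [17]. The change in $J$ is Broyden's update [18] in the metric $B$.

**Lemma 2.3**

*(i) If $\|v\|_H>\|s\|_B$, the contraction gives*
$$\tfrac12H\preceq H_+\preceq H,\qquad \det H_+\ge\tfrac12\det H,\qquad \tau_+\le\tau-\tfrac13.$$

*(ii) If $s^Ty<\|s\|_B^2/K$, the expansion gives*
$$H\preceq H_+\preceq2H,\qquad \det H_+=2\det H,\qquad \tau_+\le\tau+3\kappa/K.$$

**Proof.** (i) Since $\|\hat s\|_B=\|\hat u\|_B=1$, the matrix $B^{1/2}(H-H_+)B^{1/2}$ is positive semidefinite with trace $1/2$. This proves the first two claims. Writing $v=(y-As)-(J-A)s$, we obtain
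$$1<\frac{\hat u^Tv}{\|s\|_B}\le\|\hat u\|_P\big(\kappa\|\hat s\|_P+\|(J-A)\hat s\|_{P^{-1}}\big)\le\sqrt2\,\|\hat u\|_W\|\hat s\|_W.$$
Hence $\tau-\tau_+=\frac14(\|\hat s\|_W^2+\|\hat u\|_W^2)>\sqrt2/4>1/3$.

(ii) The first two claims follow from $\|\hat s\|_B=1$. Put $\bar H=H-\hat s\hat s^T$. Then $s^TB\bar H=0$, so $(J_+-J)\bar H=0$ and $\operatorname{tr}(\bar HW_+)=\operatorname{tr}(\bar HW)$. Also $J_+s=y$, so (3) gives $\|\hat s\|_{W_+}^2\le2\kappa\|\hat s\|_P^2$. Since $H_+=\bar H+2\hat s\hat s^T$,
$$\tau_+=\tau-\|\hat s\|_W^2+2\|\hat s\|_{W_+}^2\le\tau+3\kappa\|\hat s\|_P^2.$$
Finally, $\|\hat s\|_P^2\le s^Ty/\|s\|_B^2<1/K$. ■

Between updates we run a cycle of anchored extragradient steps, treating $J$ implicitly. This inner iteration and its potential function are those of Lee and Kim [19], who built on Yoon and Ryu [20]. Versions for inclusions appear in [21,22]. The number $K$ is a trial value for the condition number.

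**Algorithm 1**

**1:** *Initialization.* Given $x_0\in\mathcal B$, compute $G$ and $J_0$ by (6). Set $(\tilde x,\tilde r)=(x_0,F(x_0))$ and $K=1$.

**2:** *New stage.* Set $(x,r)=(\tilde x,\tilde r)$, $H=G/K$, $J=J_0$ and $a=b=0$.

**3:** *Cycle.* Set $(z_0,r_0)=(x,r)$ and $T=4K$. For $t=0,\dots,T-1$, with $\theta=t/(t+1)$:

- Put $w=x+\theta(z_t-x-Hr_t)$ and find $s$ satisfying one of
$$\theta r_t-F(w)-(B+J)s\in N_{\mathcal B}(w+s),\tag{9}$$
$$s\ne0\quad\text{and}\quad s^T(B+J)s\le0.\tag{10}$$
- Compute $y=F(w+s)-F(w)$ and $v=y-Js$. If $\|v\|_H>\|s\|_B$, go to **5**.
- Set $z_{t+1}=w+s$ and $r_{t+1}=\theta r_t-Bs+v$.

**4:** If $\|r_T\|_H\le\frac12\|r\|_H$, the cycle is *successful*. In this case set $(x,r)=(z_T,r_T)$, and replace $(\tilde x,\tilde r)$ by this pair if $\|r_T\|_G<\|\tilde r\|_G$. If the cycle is not successful, apply (8) with $s=z_T-x$ and $y=F(z_T)-F(x)$, and increase $a$ by one. Go to **3**.

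**5:** Apply (7) and increase $b$ by one. If $2b>n+a$, double $K$ and go to **2**. Otherwise go to **3**.

The current output is $\tilde x$. Step 3 is well defined: if (10) has no solution, then (9) is a strongly monotone affine variational inequality and is solvable. Each cycle uses at most $8K$ evaluations of $F$.

**Remark 2.4** *If $\mathcal B=\mathbb R^n$, Step 3 solves a linear system with matrix $B+J$ or finds a null vector of it. All updates have bounded rank. By maintaining $H$, $B$ and a QR factorization of $B+J$, the method therefore runs in amortized $O(n^2)$ operations per evaluation.*

## 3 Analysis of convergence

**Assumption 3.1** *The triple $(P,A,\kappa)$ is admissible for $F$.*

Under this assumption $F$ is continuous and strongly monotone, so (2) has a unique solution $\bar x$. If (1) is solvable, then $\bar x$ is its solution. We first show that a failed cycle always supplies a pair to which Lemma 2.3 applies.

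**Lemma 3.2** *Every pair $(z_t,r_t)$ satisfies $z_t\in\mathcal B$ and $r_t\in F(z_t)+N_{\mathcal B}(z_t)$. Whenever Step 4 performs an expansion, $s^Ty<\|s\|_B^2/K$.*

**Proof.** If $s$ satisfies (10), then $s^Tv=s^Ty-s^TJs>\|s\|_B^2$, and the algorithm goes to Step 5. Thus $z_{t+1}$ is formed only when (9) holds. The left side of (9) equals $r_{t+1}-F(z_{t+1})$, which proves the first assertion.

Put $d_t=z_t-x$ and
$$V_t=\tfrac12t^2\|r_t\|_H^2+t\,r_t^Td_t.$$
At step $t$, let $g=\theta r_t-Bs$. Then $r_{t+1}=g+v$ and $d_{t+1}=\theta d_t-Hg$, so
$$t(z_{t+1}-z_t)=-d_{t+1}-(t+1)Hg,\qquad (t+1)(z_{t+1}-z_t)=-d_t-(t+1)Hg.$$
Monotonicity of $F+N_{\mathcal B}$ gives
$$\begin{aligned}0&\le t(t+1)(r_{t+1}-r_t)^T(z_{t+1}-z_t)\\&=t\,r_t^Td_t-(t+1)r_{t+1}^Td_{t+1}-(t+1)^2(r_{t+1}-\theta r_t)^THg.\end{aligned}$$
Consequently,
$$V_{t+1}-V_t\le\frac{(t+1)^2}{2}\big(\|r_{t+1}-g\|_H^2-\|\theta r_t-g\|_H^2\big)=\frac{(t+1)^2}{2}\big(\|v\|_H^2-\|s\|_B^2\big)\le0.$$

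In Step 4 we therefore have $V_T\le V_0=0$. With $s=z_T-x$, this reads $r_T^Ts\le-2K\|r_T\|_H^2$. If the cycle is not successful, it follows that $\|s\|_B\ge2K\|r_T\|_H>K\|r\|_H$. By monotonicity of $N_{\mathcal B}$,
$$s^Ty\le s^T(r_T-r)\le\|s\|_B\|r\|_H<\|s\|_B^2/K.\qquad ■$$

The next lemma bounds the number of updates even when the trial value $K$ is too small.

**Lemma 3.3** *In every stage, $a+b\le M:=12n\log_2(4\Gamma)$. A stage with $K\ge18\kappa$ never ends.*

**Proof.** By Lemmas 2.2, 2.3 and 3.2, throughout a stage we have
$$0<\tau\le\frac\kappa K(2n+3a)-\frac b3,\qquad \det(HP)\ge2^{a-b}K^{-n}\Gamma^{-2n}.\tag{11}$$
If $K\ge18\kappa$, the first inequality gives $2b<2n/3+a$, so Step 5 never ends the stage.

For any $K$, (5) and (11) give $\operatorname{tr}(HP)\le\tau/\kappa\le(2n+3a)/K$. While $2b\le n+a$, the arithmetic–geometric mean inequality yields
$$2^{(a-n)/2}\le\Gamma^{2n}(2+3a/n)^n.$$
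Take logarithms and use $\log_2(2+3t)\le3+t/4$ for $t\ge0$. This gives
$$a\le n(8\log_2\Gamma+14).$$
The last update of a stage changes only $b$. Hence this bound and $b\le(n+a)/2+1$ hold throughout the stage, and together they give $a+b\le M$. ■

**Theorem 3.4** *Let Assumption 3.1 hold and let $0<\varepsilon<1$. After at most*
$$576\,\kappa\left(\log_2\frac1\varepsilon+25\,n\log_2(4\Gamma)\right)\tag{12}$$
*evaluations of $F$, and at all later times, the output $\tilde x\in\mathcal B$ of Algorithm 1 satisfies*
$$\|\tilde x-\bar x\|_P\le\|\tilde r\|_{P^{-1}}\le\frac{\varepsilon}{\Gamma}\,\|F(x_0)\|_{P^{-1}}.\tag{13}$$
*In particular, if $\bar x$ solves (1), then $\|\tilde x-\bar x\|_P\le\varepsilon\|x_0-\bar x\|_P$.*

**Proof.** A successful cycle at least halves $\|r\|_H$. An expansion multiplies it by at most $\sqrt2$, and a contraction does not increase it. Moreover, $H\succeq2^{-b}G/K$, and every stage starts with $\|r\|_G\le\|F(x_0)\|_G$. Once a stage has had $\ell$ successful cycles, we therefore have
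$$\|\tilde r\|_G\le2^{M/2-\ell}\|F(x_0)\|_G,$$
and this remains true afterwards. By Lemma 2.2 and the inequality $\sqrt{3n}\,\Gamma^{n+1}\le2^{M/2}$,
$$\|\tilde r\|_{P^{-1}}\le2^{M-\ell}\,\Gamma^{-1}\|F(x_0)\|_{P^{-1}}.$$
Taking $\ell=\lceil M+\log_2(1/\varepsilon)\rceil$ gives the second inequality in (13). The first follows from $\tilde r^T(\tilde x-\bar x)\ge\|\tilde x-\bar x\|_P^2$. The assertion about (1) follows from (4).

It remains to count evaluations. By Lemma 3.3, every value of $K$ is below $36\kappa$, so these values sum to less than $72\kappa$. Each cycle ends in a success or an update. Hence some stage reaches $\ell$ successes, and up to that moment each stage has run at most $M+\ell$ cycles. The number of evaluations is at most
$$n+1+8\cdot72\kappa\,(M+\ell),$$
which is bounded by (12). ■

The algorithm does not use $(P,A,\kappa)$, so the theorem holds for all admissible triples on the same run.

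**Remark 3.5** *Suppose that $J$ is kept equal to zero. Then (10) never occurs, and (9) is a projection onto $\mathcal B$ in the metric $B$. For triples with $A=0$ we have $W=\kappa P$, and all the bounds above remain valid. Thus a projection method with only a symmetric positive definite update satisfies (12) with $\Gamma=\kappa$, even for nonsymmetric $F$.*

## 4 Lower bounds

Let $\mathcal B=\mathbb R^n$ and $x_0=0$. A deterministic method chooses each evaluation point as an arbitrary function of the earlier values of $F$. It may know $n$, $\kappa$ and $\varepsilon$, and its output counts as an evaluation point. Let $\mathcal N(n,\kappa,\varepsilon)$ be the least number of evaluations with which some such method finds a point satisfying
$$\|x-\bar x\|_P\le\varepsilon\|\bar x\|_P$$
whenever $(P,0,\kappa)$ is admissible for $F$.

We use a resisting oracle on nested regions, in the manner of Nemirovsky and Yudin [15]. Each region carries a linear problem on which convergence is slow, but which a correction of small trace to the metric makes much better conditioned. We then show that one metric can accommodate all these corrections.

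Fix integers $m\ge1$, $k\ge2m^2$ and $n\ge272m^5k^2$. Put
$$d=\left\lfloor\frac n{4m^2}\right\rfloor\ge68m^3k^2,\qquad \rho=1-\frac1{mk},\qquad \Lambda=32m^2k.$$
Let $\mathcal E_t$ be the span of the first $t$ coordinate vectors $\mathbf e_1,\dots,\mathbf e_t$ of $\mathbb R^d$, with $\mathcal E_0=\{0\}$. Let $\Sigma$ be the shift with $\Sigma\mathbf e_t=\mathbf e_{t+1}$ for $t<d$ and $\Sigma\mathbf e_d=0$. Define
$$D=I-\rho\Sigma,\qquad R=k^{-1}D^{-T},\qquad C=D(I+R)^{-1}.$$
Since $D+D^T\succeq0$, we also have $R+R^T\succeq0$. Together with the expansion $D^{-1}=\sum_i\rho^i\Sigma^i$, this gives
$$\|C\|\le2,\qquad \|R\|\le m,\qquad \operatorname{tr}(RR^T)\le \frac{dm}k,\qquad (I+R)^TC(I+R)=D+\frac Ik.\tag{14}$$
The matrix $R$ is upper triangular, so $C\mathcal E_{t-1}\subseteq\mathcal E_t$.

Let $p$ be the unit vector in the direction of $(I+R)D^{-1}\mathbf e_1$. Then $Cp\in\mathcal E_1$. Since $R$ has nonnegative entries and $\|D^{-1}\mathbf e_1\|^2\le mk$, the last entry of $p$ satisfies
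$$p_d\ge\delta:=\frac{\rho^d}{2m\sqrt{mk}}.$$

For an $n\times d$ matrix $U$ with orthonormal columns, set
$$L_U=UCU^T+k^{-1}(I-UU^T),$$
so that $\|L_U\|\le2$. Every $s$ can be written as $s=U(I+R)u+s_\perp$ with $U^Ts_\perp=0$. By (14),
$$s^TL_Us\ge\frac{\|u\|^2+\|s_\perp\|^2}{k}\ge\frac{\|s\|^2}{4m^2k}.\tag{15}$$

Let $\chi(t)=\min\{1,\max\{0,1-\Lambda^{-1}\ln t\}\}$, with $\chi(0)=1$ and $\chi(\infty)=0$. Writing $z=x-Up$, define
$$\Phi_U(x)=\begin{cases}\theta L_Uz+(1-\theta)x/k,\quad \theta=\chi(\|x\|/2),&\text{if }\|z\|\ge\delta,\\[2pt] \theta L_Uz+(1-\theta)z/k,\quad \theta=\chi(\delta/\|z\|),&\text{if }\|z\|<\delta.\end{cases}\tag{16}$$

**Lemma 4.1** *The map $\Phi_U$ is continuous. It equals $x/k$ for $\|x\|\ge2e^\Lambda$ and $z/k$ for $\|z\|\le\delta e^{-\Lambda}$. Outside four spheres it is continuously differentiable, with Jacobian $X+\Delta$, where*
$$X=\theta L_U+(1-\theta)I/k,\qquad \|\Delta\|\le\frac1{8m^2k}.$$
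*In particular, $\|X+\Delta\|\le3$ and*
$$s^T(X+\Delta)s\ge\tfrac12s^TXs\ge\frac{\|s\|^2}{8m^2k}.\tag{17}$$

**Proof.** If $\|z\|=\delta$, then $\|x\|\le2$ and both formulas give $L_Uz$. The two stated identities hold because $\theta=0$ there. The matrix $\Delta$ is the term obtained by differentiating $\theta$.

In the first case of (16), $\Delta$ vanishes unless $\|x\|\ge2$. There $\|\nabla\theta\|\le1/(\Lambda\|x\|)$ and $\|L_Uz-x/k\|\le4\|x\|$. In the second case, $\|\nabla\theta\|\le1/(\Lambda\|z\|)$ and $\|L_Uz-z/k\|\le3\|z\|$. Thus $\|\Delta\|\le4/\Lambda$, and (17) follows from (15). ■

We now nest $q$ such maps. Given $U_1,\dots,U_q$, put $h_1=1$, $\bar x_0=0$ and
$$h_{j+1}=\tfrac12\delta e^{-2\Lambda}h_j,\qquad \bar x_j=\bar x_{j-1}+h_jU_jp,\qquad \mathcal D_j=\{x:\|x-\bar x_{j-1}\|\le2e^\Lambda h_j\}.$$
Starting from $F_0(x)=x/k$, let $F_j=F_{j-1}$ outside $\mathcal D_j$, and let
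$$F_j(x)=h_j\,\Phi_{U_j}\big((x-\bar x_{j-1})/h_j\big)\qquad\text{for }x\in\mathcal D_j.$$
The balls $\mathcal D_j$ are nested. By Lemma 4.1 and induction, $F_j$ is continuous and equals $(x-\bar x_j)/k$ on $\mathcal D_{j+1}$.

Put $F=F_q$ and $\bar x=\bar x_q$. Then $F(\bar x)=0$ and $0<\|\bar x\|\le2$. Outside finitely many spheres, the Jacobian of $F$ has the form in Lemma 4.1 for some $U_j$. A segment meets these spheres in finitely many points, so bounds on the Jacobian pass to secant pairs by integration.

The matrices $U_j$ are chosen while the method runs. Divide its evaluations into $q$ rounds of $d$ points, and denote the points of round $j$ by $x_{j,1},\dots,x_{j,d}$. When $x_{j,t}$ is proposed, consider the orthogonal complement of
$$u_{j,1},\dots,u_{j,t-1},\qquad x_{j,1}-\bar x_{j-1},\dots,x_{j,t}-\bar x_{j-1}.$$
Its dimension $n'$ is at least $n-2d\ge n/2$. Take an orthonormal basis of this subspace, add its vectors with independent uniform random signs, and divide by $\sqrt{n'}$. The result is $u_{j,t}$, the $t$-th column of $U_j$. Since $\cosh\lambda\le e^{\lambda^2/2}$,
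$$\mathbb E\big[\exp(g^Tu_{j,t})\mid\text{earlier choices}\big]\le\exp(\|g\|^2/n)\qquad\text{for all }g\in\mathbb R^n.\tag{18}$$

**Lemma 4.2** *The value $F(x_{j,t})$ is determined as soon as $u_{j,t}$ has been chosen, so the construction defines a run of the method on $F$. For every choice of the signs, all $qd$ points satisfy*
$$\|x_{j,t}-\bar x\|\ge\exp\big(-3qd/(mk)\big).$$

**Proof.** Let $\xi=(x_{j,t}-\bar x_{j-1})/h_j$. By construction $U_j^T\xi\in\mathcal E_{t-1}$. Hence $\|\xi-U_jp\|\ge p_d\ge\delta$, and the first case of (16) applies. Moreover,
$$L_{U_j}(\xi-U_jp)=\xi/k+U_j\big(CU_j^T\xi-U_j^T\xi/k-Cp\big).$$
The vector in parentheses lies in $\mathcal E_t$. Thus $F_j(x_{j,t})$ involves only columns that have already been chosen.

The point $x_{j,t}$ is at distance at least $\delta h_j$ from $\bar x_j$, whereas $\mathcal D_{j+1}$ has radius $\delta e^{-\Lambda}h_j$. Later rounds therefore leave the value at $x_{j,t}$ unchanged. Since $\bar x\in\mathcal D_{j+1}$, we also get $\|x_{j,t}-\bar x\|\ge\delta h_j/2\ge h_{q+1}$. Finally,
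$$\ln\frac{h_j}{h_{j+1}}=2\Lambda+\ln(4m\sqrt{mk})+d\ln\frac1\rho\le68m^2k+\frac{2d}{mk}\le\frac{3d}{mk}.\qquad ■$$

The rate in Lemma 4.2 is the one expected for a condition number of order $mk$. The next lemma finds a metric in which the condition number is only of order $k$.

**Lemma 4.3** *Let $q=mk$ and*
$$Z_j=U_jRR^TU_j^T,\qquad Q=I+\sum_{j=1}^qZ_j,\qquad P=\frac{Q^{-1}}{4k}.$$
*For some choice of the signs, $\|Q\|\le67m^2$ and $(P,0,14000k)$ is admissible for $F$.*

**Proof.** We use the following tail bound, which is a form of the inequality in [23]. Suppose that a random vector $\xi$ satisfies $\mathbb E\exp(g^T\xi)\le\exp(\|g\|^2/n)$ for all $g$, and let $0\preceq Z\preceq\zeta I$ be fixed. Then
$$\Pr\left\{\xi^TZ\xi>\frac{4\operatorname{tr}Z+8\zeta t}{n}\right\}\le e^{-t}.\tag{19}$$
Indeed, for a standard Gaussian vector $g$ and $\lambda=n/(8\zeta)$,
$$\mathbb Ee^{\lambda\xi^TZ\xi}=\mathbb Ee^{\sqrt{2\lambda}\,g^TZ^{1/2}\xi}\le\det(I-4\lambda Z/n)^{-1/2}\le e^{4\lambda\operatorname{tr}Z/n},$$
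and Markov's inequality gives (19).

We also use two standard facts [24]. The unit sphere of $\mathbb R^l$ has a $1/4$-net with at most $9^l$ points. The norm of a positive semidefinite matrix is at most twice the maximum of its quadratic form on such a net.

By (14), $\sum_j\operatorname{tr}Z_j\le dm^2\le n/4$. We apply (19) three times. In each case its hypothesis follows from (18) by successive conditioning.

*All rounds.* Fix a unit vector $v\in\mathbb R^n$. Take $\xi=(U_j^Tv)_{j\le q}$, let $Z$ be block diagonal with blocks $RR^T$, and put $t=4n$. Then $v^T\sum_jZ_jv\le33m^2$, except with probability at most $e^{-4n}$. Using a net, we obtain
$$\Big\|\sum_jZ_j\Big\|\le66m^2,\tag{20}$$
except with probability at most $9^ne^{-4n}\le1/6$.

*Later rounds.* Fix $j$ and a unit vector $u\in\mathbb R^d$, and condition on the first $j$ rounds. The same argument with $v=U_ju$ and $t=4d$ gives $v^T\sum_{i>j}Z_iv\le9$, except with probability at most $e^{-4d}$.

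*Earlier rounds.* Condition on the first $j-1$ rounds, and take $\xi=U_ju$, $Z=\sum_{i<j}Z_i$ and $t=4d$. Whenever $\|Z\|\le66m^2$, we get $\xi^TZ\xi\le529$, except with conditional probability at most $e^{-4d}$.

The total failure probability, over all $j$ and all $u$ in a net, is at most $1/6+2q\,9^de^{-4d}$. This is less than one because $d\ge q$. Fix signs for which none of the estimates fails. Then (20) gives $\|Q\|\le67m^2$, and for every $j$,
$$U_j^TQU_j\preceq\big(1+2(9+529)\big)I+RR^T\preceq1077\,(I+R)(I+R)^T.\tag{21}$$

We now verify the first inequality in (3). Write $s=(U_ju+s_\perp)+U_jRu$ as in (15). For every $v$, the Cauchy–Schwarz inequality gives
$$(v^Ts)^2\le\big(\|v\|^2+v^TZ_jv\big)\big(2\|u\|^2+\|s_\perp\|^2\big).$$
Hence $\|s\|_{Q^{-1}}^2\le2k\,s^TL_{U_j}s$. Since also $\|s\|_{Q^{-1}}\le\|s\|$, it follows from (17) that
$$s^T(X+\Delta)s\ge\frac{\|s\|_{Q^{-1}}^2}{4k}=\|s\|_P^2.$$

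For the second inequality in (3), put $V=U_j(I+R)^{-T}$. By (14), $U_jCU_j^T=V(D+I/k)V^T$, and by (21), $V^TQV\preceq1077I$. Also $X=\theta U_jCU_j^T+k^{-1}(I-\theta U_jU_j^T)$. Therefore
$$\|Q^{1/2}(X+\Delta)Q^{1/2}\|\le3\cdot1077+\frac{2\|Q\|}k\le3500.$$
Multiplying by $4k$ gives $\|P^{-1/2}(X+\Delta)P^{-1/2}\|\le14000k$. ■

**Theorem 4.4** *Let $\gamma=10^{-6}$.*

*(i) If $\kappa\ge1/\gamma$, $n\ge\kappa^2$ and $0<\varepsilon\le e^{-n}$, then*
$$\mathcal N(n,\kappa,\varepsilon)\ge\gamma\,\kappa\ln(1/\varepsilon).$$

*(ii) If $m\ge1$ is an integer, $\kappa\ge m^2/\gamma$, $n\ge m^5\kappa^2$ and $\varepsilon=e^{-n/m^2}$, then*
$$\mathcal N(n,\kappa,\varepsilon)\ge\frac{\gamma\,\kappa n}{m}=\gamma\,\kappa\sqrt{n\ln(1/\varepsilon)}.$$

**Proof.** Take $k=\lfloor\kappa/14000\rfloor\ge\kappa/28000$, with $m=1$ in part (i). The standing conditions on $m$, $k$ and $n$ then hold.

(i) Take $q=\lfloor k\ln(1/\varepsilon)/(4d)\rfloor\ge1$ and any signs. By Lemma 4.1, the triple $(I/(8k),0,24k)$ is admissible, and $24k\le\kappa$. By Lemma 4.2, the first $qd$ points have relative error at least
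$$\tfrac12e^{-3qd/k}>e^{-4qd/k}\ge\varepsilon.$$
Moreover, $qd\ge k\ln(1/\varepsilon)/8\ge\gamma\kappa\ln(1/\varepsilon)$.

(ii) Take $q=mk$ and the signs given by Lemma 4.3, so that $(P,0,\kappa)$ is admissible. Since $I\preceq Q\preceq67m^2I$, Lemma 4.2 shows that the first $qd$ points satisfy
$$\frac{\|x_{j,t}-\bar x\|_P}{\|\bar x\|_P}\ge\frac{e^{-3d}}{2\sqrt{67}\,m}>e^{-4d}\ge\varepsilon.$$
Moreover, $qd\ge kn/(8m)\ge\gamma\kappa n/m$. ■

**Corollary 4.5** *Let $\alpha>0$ and $m=\lceil2\alpha/\gamma\rceil$, and suppose that $\kappa\ge m^2/\gamma$ and $n\ge m^5\kappa^2$. If*
$$\mathcal N(n,\kappa,\varepsilon)\le\alpha\kappa\ln(1/\varepsilon)+\beta\qquad\text{for all }\varepsilon\in(0,1),$$
*then $\beta\ge\gamma\kappa n/(2m)$.*

**Proof.** Theorem 4.4(ii) gives $\beta\ge\gamma\kappa n/m-\alpha\kappa n/m^2$, and $\alpha/m\le\gamma/2$. ■

## 5 Concluding remarks and future research

For strongly monotone Lipschitz systems, a QN-type update can attain the rate of the best fixed preconditioner, up to an absolute constant, from function values alone. For $A=0$ the additional cost is $O(\kappa n\log(2\kappa))$ evaluations, whatever the conditioning in the given coordinates. When $\kappa$ and $n/\kappa^2$ are large, no deterministic method with this rate can bring the additional cost below order $\kappa n$.

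A factor $\log\kappa$ remains between these two bounds, and the lower bounds do not cover randomized methods. The constants have not been optimized, and no numerical experiments are reported. Unlike the method of [5], Algorithm 1 stores full matrices, and its analysis needs more than continuity and monotonicity. The main question left open is whether strong monotonicity in (3) can be replaced by an error bound in the unknown metric.
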